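# The minimax cost of an unknown covariance matrix in non-parametric regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary.** When the within-subject covariance matrix is fixed and non-singular, a regression function can be estimated as accurately as if that matrix were known. The paper determines how far this extends when $n$ subjects have $J$ visits each and the covariance matrix is arbitrary. We consider a centred Hölder function of known smoothness, free visit effects and Gaussian errors independent of the covariates. The covariates are independent except within groups of bounded size, their densities are bounded above and below, and $n$ exceeds a constant multiple of $\log^2(2nJ)$. Let $\rho_k$ be the optimal rate for a known covariance matrix in which all but the $k$ largest eigenvalues have been replaced by their average. For each $\eta\in(0,1)$, a single estimator has mean integrated squared error $O(\rho_{(1-\eta)n})$ at every covariance matrix. No estimator improves on the order $\rho_{(1+\eta)n}$ uniformly over the eigenvectors, even if it is told the eigenvalues. Thus about $n$ principal components of the error can be removed, and the others act as white noise. In particular, the known-covariance rate is attainable for every covariance matrix if $J\le(1-\eta)n$, whereas consistency itself can be lost if $J\ge(1+\eta)n$.

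*Keywords*: Adaptive estimation; Generalized least squares; Longitudinal data; Minimax rate; Unstructured covariance

## 1. Introduction

The errors at some visits of a subject help to predict the error at another, and whatever can be predicted can be subtracted. For a bounded number of visits, the use of this idea in smoothing is well understood. Lin and Carroll (2000) found that conventional kernel estimating equations gain nothing from the correlation. Wang (2003) and Chen *et al.* (2008) constructed kernel estimators that do gain. Yao and Li (2013) used the Cholesky decomposition to regress each residual on its predecessors. They showed that estimating these regressions leaves the asymptotic variance of their estimator unchanged, so no working correlation model is required. Cheng *et al.* (2016) obtained adaptive efficiency in semivarying coefficient models.

The theory of Yao and Li (2013) keeps the covariance matrix fixed and non-singular, so the gain is a constant factor. Their variance formula, however, tends to 0 with any one of the innovation variances, and their data example has 24 visits for only 52 subjects. The potential gain is largest when the covariance matrix is large or nearly singular, and it is then also hardest to learn. We ask how much of that gain can be realized.

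Suppose that

$$y_{ij}=\mu_j+m(x_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J,\tag{1}$$

where $x_{ij}\in[0,1]^d$, the visit effects $\mu_j$ are unrestricted and $\int m=0$. The function $m$ has known Hölder smoothness $\beta$. The vectors $\varepsilon_i$ are independent $N(0,\Sigma)$ and independent of the covariates, and $\Sigma$ is any positive semidefinite matrix. Covariates may be dependent within groups of boundedly many visits, with joint densities bounded above and below. Write

$$N=nJ,\qquad s=\beta/d,\qquad \alpha=2s/(2s+1).$$

For independent errors of unit variance, the optimal squared error is of order $N^{-\alpha}$ (Stone, 1982).

Provided that $n\ge C\log^2(2N)$, we show that the data allow the leading $n$ principal components of $\Sigma$ to be removed, and no more. The remaining variance acts as if it were spread evenly over the remaining directions. The number $n$ is sharp up to a factor $1\pm\eta$. The risk bounds are non-asymptotic and contain no logarithmic factors, and their constants do not depend on $\Sigma$. For example, if the eigenvalues decay like those of Brownian motion, the effective sample size is $nJ^2$ when $\Sigma$ is known and $nJ\min(n,J)$ when it is not.

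Several lines of work are close to this problem.

* Yang (2001) showed, under restrictions on the covariance matrix, that dependence in a random design leaves the usual rate intact apart from the estimation of a mean. See also Kulik and Raimondo (2009).
* Pathak *et al.* (2023) gave a variational formula for the minimax risk under random linear observations with a given noise covariance. DeVore *et al.* (2025) found the rates at every level of white noise.
* In panel models with interactive effects, principal components of the error are removed under a factor structure or a smoothness assumption (Bai, 2009; Freeman and Weidner, 2023; Ruecker *et al.*, 2026).
* A long tail of eigenvalues also behaves like a multiple of the identity in the study of interpolating estimators (Bartlett *et al.*, 2020).

To our knowledge, none of this work gives the minimax rate for an unknown and unrestricted $\Sigma$, or locates the threshold $J=n$.

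Section 2 describes the estimator and states the results, and Section 3 works out three examples. Appendix A contains the regularity conditions and all proofs.

## 2. New estimation procedure

Let $\mathcal F$ be the set of functions with integral 0 in the unit ball of $C^\beta([0,1]^d)$. Other radii follow by rescaling the responses. For functions, $\|\cdot\|$ is the $L^2$-norm. For matrices it is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The constants $A\ge2$ and $b$ are the density bound and the group size in condition 2 of Appendix A.

For a set of $h+1$ subjects, let $H$ be an $h\times(h+1)$ matrix whose rows are orthonormal and orthogonal to the vector of 1s. The residual matrix of $g\in\mathcal F$ on this set is

$$R(g)=H\,\big(y_{ij}-g(x_{ij})\big)_{i,j}=\Xi+\Delta(g).\tag{2}$$

The visit effects cancel. The rows of $\Xi$ are independent $N(0,\Sigma)$, and $\Delta(g)=H\big((m-g)(x_{ij})\big)_{i,j}$.

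### 2.1. Estimation with a given weight matrix

Let $V_l$ be the space of functions with integral 0 that are polynomials of degree less than $\beta$ on each of the $K_l=2^{ld}$ dyadic cubes of side $2^{-l}$. Take $h+1$ subjects, and stack their responses and covariates in $Y$ and $X$. Given a non-zero $J\times J$ matrix $B$ with $0\preceq B\preceq I$, put

$$\nu=h\operatorname{tr}B,\qquad W=(H^{\mathrm T}H\otimes B)/\nu,\qquad \sigma^2(B)=\operatorname{tr}(B\Sigma B)/\operatorname{tr}B .$$

For $0<K\le\nu$ we define an estimator $\hat m(B,K)$. It is 0 if $K<1$. Otherwise let $\ell$ be the largest integer with $K_\ell\le K$. Put $\kappa=1-A^{-2}$, and let $q$ be the least integer with $\kappa^{q/2}\le2^{-\beta}$. Start from $g=0$. For $l=0,\dots,\ell$ in turn, apply $q$ times the update

$$g\leftarrow g+A^{-1}\sum_a \xi_a\,\big[\xi_a(X)^{\mathrm T}W\{Y-g(X)\}\big],\tag{3}$$

where $\{\xi_a\}$ is an orthonormal basis of $V_l$. Finally, project $g$ in $L^2$ onto the compact convex set $\mathcal F$.

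**Proposition 1.** Under conditions 1–3, for non-random $B$ and $0<K\le\nu$,

$$E\|\hat m(B,K)-m\|^2\le C_1\{K^{-2s}+K\sigma^2(B)/\nu\},$$

where $C_1$ depends only on $(\beta,d,A,b)$.

Coarse-to-fine correction of residuals comes from randomized approximation; see Krieg (2019) and the references there. Those algorithms draw new points at each step, whereas update (3) reuses the same points.

### 2.2. Estimation of the weight matrix

The error of a pilot estimate enters the residual covariance like added white noise, and it hides all smaller eigenvalues. We therefore alternate between estimating $B$ and estimating $m$. Learning nearly $n$ components takes nearly all the subjects, so one large *reference sample* must serve in every round.

Fix $\eta\in(0,1)$ and put $\zeta=\eta/4$. The rounds are numbered backwards, $r=r_0,\dots,1$, where $r_0=\lceil2s\log_2N\rceil$. Round $r$ has two fresh sets of $n_r+1$ subjects, where $n_r=\lfloor\zeta n/(8r^2)\rfloor$. For $n\ge C\log^2(2N)$ we have $n_r\ge3$, and all these sets together contain at most $\zeta n$ subjects. The reference sample consists of $h+1$ other subjects.

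Start from $\hat m_{r_0+1}=0$. Round $r$ uses the pilot $\hat m_{r+1}$, the reference sample and its first fresh set to choose $(B,K)$. It then computes $\hat m_r=\hat m(B,K)$ on its second fresh set. The final estimator is $\hat m=\hat m_1$.

#### 2.2.1. Case I: $J>(1-2\zeta)n$

Take $h=\lfloor(1-3\zeta)n\rfloor$. Let $B$ be the projection onto the null space of the reference residual matrix $R(\hat m_{r+1})$. Let $R^\circ$ be the residual matrix of $\hat m_{r+1}$ on the first fresh set. With $\nu=n_r\operatorname{tr}B$, put

$$\hat\sigma^2=\|R^\circ B\|_F^2/\nu,\qquad K=\min\{\nu,(\nu/\hat\sigma^2)^{1-\alpha}\}.$$

#### 2.2.2. Case II: $J\le(1-2\zeta)n$

Take $h+1=\lfloor(1-\zeta)n\rfloor$, and compute $S(g)=R(g)^{\mathrm T}R(g)/h$ on the reference sample. Let $\mathcal U$ be the set of powers of $1/2$ in $[N^{-2s},1]$, and write $K(u)=u^{-1/(2s)}$. For $u\in\mathcal U$, fix a set $\mathcal N_u\subset\mathcal F$ that comes within supremum distance $\sqrt u$ of every member of $\mathcal F$ and satisfies $\log|\mathcal N_u|\le C_0K(u)$. Such sets exist (Kolmogorov and Tikhomirov, 1959). Let $\Gamma$ be a large constant, which is fixed in Section A.3.

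*Step 1 (profile search).* Find the least $u=u_r\in\mathcal U$ for which some $g\in\mathcal N_u$ satisfies

$$n_r\operatorname{tr}\big[u\{S(g)+uI\}^{-1}\big]\ge\Gamma K(u).\tag{4}$$

If there is none, put $u_r=1$ and $\hat m_r=0$. Otherwise take the first such $g$, and put

$$B_0=u\{S(g)+uI\}^{-1},\qquad p=p(u)=\lfloor2C_0K(u)/h\rfloor .$$

*Step 2 (correction).* The search may make $p$ noisy directions look quiet, so we remove them with fresh subjects. For $l\ge0$, let $\Pi_l$ be the spectral projection of $B_0$ for the interval $(2^{-l-1},2^{-l}]$. Let $R^\circ$ consist of $2p+1$ rows of the residual matrix of $\hat m_{r+1}$ on the first fresh set, or of no rows if $p=0$. Let $\Pi'_l$ project onto $\{v\in\operatorname{range}\Pi_l:R^\circ v=0\}$. Put

$$B=\sum_l2^{-l}\Pi'_l,\qquad K=K(u).$$

Section A.3 verifies that $2p+1\le n_r$ and $K\le\nu$. Neither case uses $\Sigma$ or the design densities.

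### 2.3. Theoretical comparison

Let $\lambda_1\ge\dots\ge\lambda_J$ be the eigenvalues of $\Sigma$. For $0\le k<J$, put $\bar\lambda_k=(J-k)^{-1}\sum_{j>k}\lambda_j$, and let $\Sigma^{[k]}$ have eigenvalues

$$\lambda_1,\dots,\lambda_k,\bar\lambda_k,\dots,\bar\lambda_k .$$

For $J\le k\le\infty$, put $\Sigma^{[k]}=\Sigma$ and $\bar\lambda_k=\lambda_J$. Define $t_k$ as the positive root of

$$t=\big\{n\operatorname{tr}(\Sigma^{[k]}+tI)^{-1}\big\}^{-\alpha},\tag{5}$$

and let $\rho_k=\min(t_k,1)$. Equation (5) is equivalent to $n\operatorname{tr}\{t(\Sigma^{[k]}+tI)^{-1}\}=K(t)$. Here the left-hand side is non-decreasing in $t$ and the right-hand side decreases from $\infty$ to 0, so the root exists and is unique. By Jensen's inequality, $\rho_k$ is non-increasing in $k$. Every eigenvalue of $\Sigma^{[k]}$ is at least $\bar\lambda_k$, and therefore

$$t_k\ge\max\{N^{-2s},(\bar\lambda_k/N)^\alpha\}.\tag{6}$$

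The case of a known covariance matrix provides the benchmark.

**Proposition 2.** Under conditions 1–3, if $n\ge2$ and $\Sigma$ is known, the minimax value of $E\|\tilde m-m\|^2$ over $m\in\mathcal F$ and $\mu\in\mathbb R^J$ lies between $c\rho_\infty$ and $C\rho_\infty$. The constants depend only on $(\beta,d,A,b)$.

For an unknown covariance matrix, define

$$\mathcal R(\Sigma)=\inf_{\tilde m}\ \sup_{O}\ \sup_{m\in\mathcal F,\ \mu}E_{O^{\mathrm T}\Sigma O}\|\tilde m-m\|^2,$$

where $O$ ranges over the orthogonal matrices. In this infimum the estimator may use the eigenvalues of $\Sigma$ and the law of the design. Our main result is as follows.

**Theorem 1.** Suppose that conditions 1–3 hold, and fix $\eta\in(0,1)$. There are constants $c,C>0$, depending only on $(\beta,d,A,b,\eta)$, such that the following statements hold whenever $n\ge C\log^2(2N)$.

(a) The estimator of Section 2.2 satisfies, for every positive semidefinite $\Sigma$,

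$$\sup_{m\in\mathcal F,\ \mu}E_\Sigma\|\hat m-m\|^2\le C\rho_{\lfloor(1-\eta)n\rfloor}.$$

(b) For every positive semidefinite $\Sigma$,

$$\mathcal R(\Sigma)\ge c\,\rho_{\lceil(1+\eta)n\rceil}.$$

**Corollary 1.** Under the assumptions of theorem 1, and after adjusting its constants, the following hold.

(a) If $J\le(1-\eta)n$, then $\hat m$ attains the known-covariance rate $\rho_\infty$ at every $\Sigma$.

(b) If $J\ge(1+\eta)n$, there is a $\Sigma$ for which $\rho_\infty\le CN^{-2s}$ but $\mathcal R(\Sigma)\ge c$.

(c) For any $J$, if $\bar\lambda_{\lfloor(1-\eta)n\rfloor}\le D\,\bar\lambda_{\lceil(1+\eta)n\rceil}$ for some $D\ge1$, then $\mathcal R(\Sigma)\asymp\rho_n$ and $\hat m$ attains this rate. The constants here also depend on $D$.

Parts (a) and (b) identify $J/n=1$ as the point beyond which an unstructured covariance matrix can no longer always be treated as known. Part (c) gives the minimax rate unless the spectrum falls abruptly near its $n$th eigenvalue.

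The model of Yao and Li (2013) has $\mu_1=\dots=\mu_J$. The upper bound then applies to the centred regression function. If the $x_{ij}$ share one marginal law, the lower bounds apply as well, because their proofs then use only equal visit effects.

## 3. Examples

The assumptions of theorem 1 are in force throughout this section.

### 3.1. Example 1: a fixed number of visits

Take $b=J$, so that all the covariates of a subject may be dependent. By equation (5) and corollary 1, the minimax rate is

$$\min\{1,\ n^{-2s}+(\lambda_J/n)^\alpha\}$$

whether or not $\Sigma$ is known. The constants depend on $J$ but not on $\Sigma$. As an innovation variance tends to 0, so does $\lambda_J$, and the rate improves from $n^{-\alpha}$ until it reaches the noise-free rate $n^{-2s}$. The same estimator is optimal along the whole transition.

### 3.2. Example 2: densely observed error processes

Suppose that $\lambda_j\asymp Jj^{-1-\gamma}$ for some $\gamma>0$. Brownian motion observed at the times $j/J$ has $\gamma=1$. For $1\le k<J$, all eigenvalues of $\Sigma^{[k]}$ are at least of order $k^{-\gamma}$, and at least half of them are of that order. Hence

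$$\rho_\infty\asymp N^{-2s}+(NJ^{\gamma})^{-\alpha},\qquad \mathcal R(\Sigma)\asymp N^{-2s}+\{N\min(n,J)^{\gamma}\}^{-\alpha}.$$

For $\beta=2$, $d=\gamma=1$ and $J=n^2$, the working independence bound $\rho_0$ is of order $n^{-12/5}$. The minimax risk is of order $n^{-16/5}$ with unknown eigenvectors and $n^{-4}$ with known eigenvectors. So learning the correlation changes the exponent, and knowing it changes the exponent again.

### 3.3. Example 3: random effects

Let $\Sigma=FF^{\mathrm T}+\sigma^2I$, where $F$ has $k\le J/2$ columns. If $k\le(1-\eta)n$, then $\hat m$ attains the white noise rate

$$\min\{1,\ N^{-2s}+(\sigma^2/N)^\alpha\},$$

however large the random effects are. If $k>\lceil(1+\eta)n\rceil$ and all $k$ effects are sufficiently strong, then $\mathcal R(\Sigma)\ge c$. The white noise rate would still be attainable in that case if $F$ were known.

## 4. Concluding remarks

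In model (1), under conditions 1–3 and with $n\ge C\log^2(2N)$, an unknown covariance matrix costs the flattening of its spectrum beyond about the $n$th eigenvalue. Any further gain has to come from prior information about the eigenvectors, such as a correctly specified working correlation model.

The results have limits. The two bounds of theorem 1 can differ when the spectrum drops sharply between the indices $(1-\eta)n$ and $(1+\eta)n$, and we have not found the rate in that window. The estimator is meant to establish attainability: its constants are large, it uses $\beta$, and the search in case II is exhaustive. Condition 2 also excludes ordered visit times as the covariate. A practical version of the estimator, adaptation to $\beta$ and non-Gaussian errors remain to be studied.

## Appendix A: Proofs

*Condition 1.* The function $m$ belongs to $\mathcal F$, with $\beta>0$ known, and $\mu\in\mathbb R^J$.

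*Condition 2.* The vectors $x_i=(x_{i1},\dots,x_{iJ})$ are independent and identically distributed. The visits can be partitioned into groups of size at most $b$ such that the covariates of different groups are independent. The joint density within each group lies in $[A^{-1},A]$.

*Condition 3.* The $\varepsilon_i$ are independent $N(0,\Sigma)$ vectors, independent of the covariates.

Constants $c$ and $C$ depend only on $(\beta,d,A,b,\eta)$, and on $\eta$ only where it has been introduced. A *block* is one group of visits of one subject. For $\int g=0$, comparison with the uniform law in each block gives

$$A^{-1}\|g\|^2I\preceq\operatorname{cov}\{g(X)\}\preceq A\|g\|^2I.\tag{7}$$

Consequently, if $g$ is independent of the subjects in equation (2), any $h'$ rows $\Delta$ of $\Delta(g)$ satisfy

$$E(\Delta\mid g)=0,\qquad E(\Delta^{\mathrm T}\Delta\mid g)\preceq h'A\|m-g\|^2I.\tag{8}$$

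We use three standard facts. The first two follow from Taylor's formula and the equivalence of norms on polynomials. The third is the usual construction with disjoint bumps (Tsybakov, 2009, chapter 2).

* (F1) We have $\dim V_l\le CK_l$, and $\sup g^2\le CK_l\|g\|^2$ for $g\in V_l$. The projection $m_l$ of $m\in\mathcal F$ on $V_l$ satisfies $\|m-m_l\|\le CK_l^{-s}$.
* (F2) For $e\in\mathcal F-\mathcal F$ and a dyadic cube $Q$, $\ \sup_Qe^2\le C\big(|Q|^{-1}\int_Qe^2+|Q|^{2s}\big)$.
* (F3) If $K$ is the $d$th power of a positive integer, there are orthonormal $\psi_1,\dots,\psi_K$ with integral 0 such that $\sum\theta_k\psi_k\in\mathcal F$ whenever $\max|\theta_k|\le cK^{-s-1/2}$.

For lemma 1, work in the setting of Section 2.1. Then $\operatorname{tr}W=1$, $\|W\|\le1/\nu$ and $\|W\|_F^2\le1/\nu$. Moreover, $W$ annihilates the visit effects and every mean vector $E\,g(X)$.

Fix $l$ with $K_l\le\nu$. Let $\Phi$ have the columns $\xi_a(X)-E\xi_a(X)$, and put $M=\Phi^{\mathrm T}W\Phi$ and $\bar M=EM$. By inequality (7), $A^{-1}I\preceq\bar M\preceq AI$. A random vector has *degree* at most $u$ if, given the errors, it is a sum of functions that each depend on at most $u$ blocks of covariates. Write $\|F\|_2=(E|F|^2)^{1/2}$.

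**Lemma 1.** If $F$ has degree at most $u$, then

$$\|(M-\bar M)F\|_2\le C(u+2)(K_l/\nu)^{1/2}\|F\|_2 .$$

*Proof.* In this proof $i$ and $j$ index blocks, and $\Phi_i$ and $W_{ij}$ are the corresponding submatrices. We have $E\Phi_i=0$, $\|\Phi_i\|^2\le CK_l$ and $E|\Phi_i\theta|^2\le C|\theta|^2$. Also $\sum\|W_{ij}\|^2\le1/\nu$.

Let $E_i$ integrate out block $i$, and put $D_i=1-E_i$. These are commuting orthogonal projections. For $G$ of degree at most $u'=u+2$, the Hoeffding decomposition (Efron and Stein, 1981) gives

$$\sum_i\|D_iG\|_2^2\le u'\|G\|_2^2,\qquad\sum_{i,j}\|D_iD_jG\|_2^2\le u'^2\|G\|_2^2,$$

and the same bounds hold for $F$. Suppose that $\|F\|_2=\|G\|_2=1$. Write $\Phi_jF=v_j+w_j$, with $v_j=\Phi_jE_jF$ and $w_j=\Phi_jD_jF$. Write $\Phi_iG=v_i'+w_i'$ in the same way. Then $D_jv_j=v_j$ and $\|v_j\|_2\le C$. We expand

$$E\,G^{\mathrm T}MF=\sum_{i,j}E\,(v'_i+w'_i)^{\mathrm T}W_{ij}(v_j+w_j)$$

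and treat three types of terms.

(i) The sum of the $(w',w)$ terms is bounded in absolute value by

$$\|W\|\Big(\sum_i\|w_i'\|_2^2\Big)^{1/2}\Big(\sum_j\|w_j\|_2^2\Big)^{1/2}\le Cu'K_l/\nu .$$

(ii) For $i\ne j$, the identity $D_jv_j=v_j$ gives

$$E\,w_i'^{\mathrm T}W_{ij}v_j=E\,(\Phi_iD_iD_jG)^{\mathrm T}W_{ij}v_j .$$

This is trivially true for $i=j$ also. By the Cauchy–Schwarz inequality, the sum of these terms is at most $Cu'(K_l/\nu)^{1/2}$ in absolute value. The $(v',w)$ terms are treated symmetrically.

(iii) For $i\neq j$,

$$|E\,v_i'^{\mathrm T}W_{ij}v_j|=|E\,(D_jv_i')^{\mathrm T}W_{ij}D_iv_j|\le C\|W_{ij}\|\,\|D_jG\|_2\|D_iF\|_2 .$$

For $i=j$, put $\bar M_i=E\,\Phi_i^{\mathrm T}W_{ii}\Phi_i$, so that $\sum\bar M_i=\bar M$ and $\|\bar M_i\|\le C\|W_{ii}\|$. Then

$$E\,v_i'^{\mathrm T}W_{ii}v_i=E\,G^{\mathrm T}\bar M_iF-E\,(D_iG)^{\mathrm T}\bar M_iD_iF .$$

Hence the $(v',v)$ terms sum to $E\,G^{\mathrm T}\bar MF$, with an error of at most $Cu'\nu^{-1/2}$.

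Altogether, $|E\,G^{\mathrm T}(M-\bar M)F|\le Cu'(K_l/\nu)^{1/2}$. The vector $(M-\bar M)F$ has degree at most $u'$, so we may take $G$ proportional to it. ∎

The next lemma shows that no shift can hide many noisy directions, except with very small probability. Related bounds for small singular values were given by Sankar *et al.* (2006) and Nguyen (2018).

**Lemma 2.** Let $Z$ be an $h\times k$ standard Gaussian matrix with $k\le(1-\theta)h$, where $\theta>0$. Let $R=Z\Sigma^{1/2}+\Delta$, where $\Sigma\succeq0$ and $\Delta$ are non-random. For each integer $p\ge0$, with probability at least $1-e^{-h(p+1)}$ there is a decomposition

$$\Sigma=\Sigma'+FF^{\mathrm T},\qquad \operatorname{rank}F\le p,\qquad 0\preceq\Sigma'\preceq C_\theta R^{\mathrm T}R/h .$$

*Proof.* We may assume that $p'=p+1\le k$. Suppose first that $\Sigma\succ0$, and put $G=Z+\Delta\Sigma^{-1/2}$.

Assume that $G^{\mathrm T}G$ has $p'$ eigenvalues below $c_0h$, with orthonormal eigenvectors forming the matrix $V$. The $k\times p'$ matrices with orthonormal columns have a $\frac12$-net in operator norm with at most $5^{kp'}$ elements. If $U$ is a net point near $V$, then $V^{\mathrm T}U$ has singular values at least $\frac12$. Hence

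$$U^{\mathrm T}(G^{\mathrm T}G)^{-1}U\succeq I/(4c_0h).$$

The inverse of the left-hand side is $(GU)^{\mathrm T}(I-P)GU$, where $P$ projects onto the column space of $GU_\perp$. Its trace is therefore at most $4c_0hp'$.

For fixed $U$, the matrices $GU$ and $P$ are independent. Given $P$, this trace is thus a non-central $\chi^2$-variable with $(h-k+p')p'\ge\theta hp'$ degrees of freedom. It is stochastically larger than its central counterpart, and $\Pr(\chi_f^2\le x)\le(ex/f)^{f/2}$ for $x\le f$. The probability of our assumption is therefore at most

$$5^{kp'}(4ec_0/\theta)^{\theta hp'/2}\le e^{-hp'}$$

for a small $c_0=c_0(\theta)$.

Outside this event, $G^{\mathrm T}G\succeq c_0h(I-P_0)$ for a projection $P_0$ of rank at most $p$. Take $\Sigma'=\Sigma^{1/2}(I-P_0)\Sigma^{1/2}$.

For singular $\Sigma$, apply this result to $\Sigma+I/i$ for $i=1,2,\dots$. With the stated probability the conclusion holds for infinitely many $i$, and we pass to a convergent subsequence of the decompositions. ∎

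The following is the basic inequality of the randomized range finder (Halko *et al.*, 2011).

**Lemma 3.** Let $\Sigma=\Sigma'+FF^{\mathrm T}$ with $\Sigma'\succeq0$. Let $R=ZF^{\mathrm T}+R'$, where $Z$ has full column rank and left inverse $Z^+=(Z^{\mathrm T}Z)^{-1}Z^{\mathrm T}$. Let $\Pi$ be an orthogonal projection, and let $\Pi'$ project onto $\{v\in\operatorname{range}\Pi:Rv=0\}$. Then

$$\operatorname{tr}(\Pi'\Sigma)\le\operatorname{tr}(\Pi\Sigma')+\|Z^+R'\Pi\|_F^2 .$$

*Proof.* From $R\Pi'=0$ we obtain $F^{\mathrm T}\Pi'=-Z^+R'\Pi'$. Now use $\Pi'\preceq\Pi$. ∎

**Lemma 4.** Take any fixed set of subjects, with $N'$ design points in all. There is a random variable $\omega\ge0$ with $E\omega\le CN'^{-2s}$ such that, simultaneously for all $e\in\mathcal F-\mathcal F$,

$$\sum e(x_{ij})^2\le CN'(\|e\|^2+\omega).$$

*Proof.* Call a dyadic cube $Q$ *crowded* if it contains more than $8AN'|Q|$ design points. Let $\mathcal Q$ be the family of maximal cubes among those that have a crowded child. These cubes are disjoint. They cover the design points, because every sufficiently small cube around a design point is crowded. None of them is crowded, by maximality and because the unit cube is not crowded.

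Summing (F2) over $\mathcal Q$ gives the inequality, with $\omega=\sum_{Q\in\mathcal Q}|Q|^{1+2s}$. The count in $Q$ is a sum of independent block counts bounded by $b$, and its mean is at most $AN'|Q|$. By Chernoff's bound, $Q$ is crowded with probability at most $\exp(-cN'|Q|)$. Thus

$$E\omega\le C\sum_lK_l^{-2s}\exp(-cN'/K_l)\le CN'^{-2s}.\qquad∎$$

### A.1. Proof of proposition 1

The case $K<1$ is trivial. Otherwise, identify $V_l$ with its coefficient space. At level $l$, update (3) changes $e=g-m_l$ according to

$$e\leftarrow(I-M/A)e+z_l/A,\qquad z_l=\Phi^{\mathrm T}W(\varepsilon+f),$$

where $f$ is the vector $(m-m_l)(X)$ minus its expectation. By inequality (7),

$$E|\Phi^{\mathrm T}W\varepsilon|^2\le CK_l\operatorname{tr}\{W(I\otimes\Sigma)W\}=CK_l\sigma^2(B)/\nu .$$

By inequality (7) and the Cauchy–Schwarz inequality, the mean of $\Phi^{\mathrm T}Wf$ has norm at most $A\|m-m_l\|$. After centring, its summands $\Phi_i^{\mathrm T}W_{ij}f_j$ are orthogonal for different unordered pairs $\{i,j\}$. Its total variance is therefore at most

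$$CK_l\sum\|W_{ij}\|^2\|m-m_l\|^2\le C\|m-m_l\|^2 .$$

With $\tau^2=K_\ell\sigma^2(B)/\nu$, we conclude that $\|z_l\|_2\le C(\tau+K_l^{-s})$.

On entering level $l$, the vector $e$ also changes by $m_{l-1}-m_l$, where $m_{-1}=0$. This change has norm at most $CK_l^{-s}$. By linearity, the final $e$ is the sum of all these inputs, each multiplied by the matrices $I-M/A$ of the later updates.

Consider an input at level $l$ that is followed by $p$ updates, so that $p\ge q(\ell-l)$. By the choice of $q$, its norm is at most $C(\tau+K_\ell^{-s})\kappa^{-p/2}$. Its degree starts at no more than 2 and never exceeds $2p+2$.

An update that is followed by $i$ others takes place at a level $l'$ with $K_{l'}/\nu\le2^{-\lfloor i/q\rfloor}$. Since $\|I-\bar M/A\|\le\kappa$, lemma 1 bounds the total amplification of the input by

$$\prod_{i=0}^{p-1}\big\{\kappa+C(p+1)2^{-\lfloor i/q\rfloor/2}\big\}\le\kappa^p\exp\{Cq\log^2(p+2)\}.$$

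Each $p$ corresponds to at most two inputs. Hence

$$\|e\|_2\le C(\tau+K_\ell^{-s})\sum_{p\ge0}\kappa^{p/2}\exp\{Cq\log^2(p+2)\}\le C(\tau+K_\ell^{-s}).$$

Now add $\|m-m_\ell\|$ and use $2^{-d}K<K_\ell\le K$. Projection onto $\mathcal F$ does not increase the error. ∎

### A.2. Proof of proposition 2

For the upper bound, take $t=t_\infty$, $B=t(\Sigma+tI)^{-1}$ and $K=\nu=(1-1/n)K(t)$. Then $\sigma^2(B)\le t$, so proposition 1 gives the bound $Ct$. The loss is also at most 4.

For the lower bound we use the argument behind the van Trees inequality (Gill and Levit, 1995). Put $t=\rho_\infty$ and $\Omega=I_n\otimes\Sigma$. Then $K(t)\ge1$ and $\operatorname{tr}\{t(\Omega+tI)^{-1}\}\le K(t)$.

Choose $K$ in (F3) with $4K(t)\le K\le CK(t)$, and put $a=cK^{-s-1/2}$. Let $m=\sum\theta_k\psi_k$. The $\theta_k$ are independent with density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$, and $w$ denotes their joint density. Set $\mu_j=-E\{m(x_{1j})\mid\theta\}$. Then $Y=\Psi\theta+\varepsilon$, where $\Psi$ has the columns $\psi_k(X)-E\psi_k(X)$.

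Let $\Pi$ project onto the eigenvectors of $\Omega$ with eigenvalues at most $t$. Let $\Omega^-$ be the inverse of $\Omega$ on the orthogonal complement, extended by 0. Then

$$\operatorname{rank}\Pi\le2K(t)\le K/2,\qquad \operatorname{tr}\Omega^-\le2K(t)/t .$$

Condition on $X$, and let $Q$ project onto the kernel of $\Pi\Psi$, so that $\operatorname{tr}Q\ge K/2$. For $v$ in this kernel, the shift $(\theta,\varepsilon)\mapsto(\theta+v,\varepsilon-\Psi v)$ changes neither $Y$ nor $\Pi\varepsilon$. Put $U=-\nabla\log w(\theta)-\Psi^{\mathrm T}\Omega^-\varepsilon$. Integration by parts along these shifts gives, for every bounded estimator $\tilde\theta$,

$$E\{(\theta-\tilde\theta)^{\mathrm T}QU\mid X\}=\operatorname{tr}Q\ge K/2 .$$

By inequality (7),

$$E|U|^2\le K\pi^2/a^2+AK\operatorname{tr}\Omega^-\le CK^2/t .$$

The Cauchy–Schwarz inequality now gives $E|\theta-\tilde\theta|^2\ge ct$. Apply this to the coefficients of $\tilde m$, truncated to $[-a,a]$. ∎

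### A.3. Proof of theorem 1, part (a)

Put $k=\lfloor(1-\eta)n\rfloor$. All losses are at most 4, so we may assume that $t_k\le1$. In each case we find an event $\mathcal E$, determined by the reference sample, with $\Pr(\mathcal E^c)\le N^{-2s}$. We show that $a_r=E(1_{\mathcal E}\|\hat m_r-m\|^2)$ satisfies

$$a_r\le Cr^{4s}t_k+a_{r+1}/2 .\tag{9}$$

Iterating this inequality gives $a_1\le Ct_k+2^{-r_0}$. Since $2^{-r_0}\le N^{-2s}\le t_k$, part (a) follows. Below we write $\delta^2=\|\hat m_{r+1}-m\|^2$. The assumption on $n$ lets us take $n$ larger than any fixed constant.

**Case I.** Here $k\le(1-\zeta/2)h$, $h\asymp n$ and $\operatorname{tr}B\ge J-h\ge\zeta J$. Write $\Sigma=FF^{\mathrm T}+\Sigma'$, where $FF^{\mathrm T}$ contains the $k$ leading principal components. Then $\operatorname{tr}\Sigma'\le J\bar\lambda_k$.

On the reference sample, write $\Xi=ZF^{\mathrm T}+\Xi'$. Here $Z$ is an $h\times k$ standard Gaussian matrix, and the rows of $\Xi'$ are $N(0,\Sigma')$. Let $\mathcal E$ be the event $\|Z^+\|^2\le C/h$. By lemma 2, with identity covariance and $p=0$, it has probability at least $1-e^{-h}$.

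Apply lemma 3 with $\Pi=I$ and $R'=\Xi'+\Delta(\hat m_{r+1})$. The pilot depends on the reference sample, but it belongs to $\mathcal F$. Lemma 4 therefore gives $\|\Delta(\hat m_{r+1})\|_F^2\le CN(\delta^2+\omega)$. Since $B$ is a projection and $E\|\Xi'\|_F^2=h\operatorname{tr}\Sigma'$, we obtain

$$E\{1_{\mathcal E}\sigma^2(B)\}\le C(\bar\lambda_k+a_{r+1}+N^{-2s}).\tag{10}$$

Now condition on $B$ and the pilot, and write $\sigma^2=\sigma^2(B)$. By inequality (8), $E\hat\sigma^2\le\sigma^2+A\delta^2$.

If $\sigma^2>0$, then $\hat\sigma^2/\sigma^2$ is stochastically larger than a convex combination of $\chi^2_{n_r}/n_r$ variables. Jensen's inequality gives $E(\sigma^2/\hat\sigma^2)\le n_r/(n_r-2)\le3$. The choice of $K$ yields

$$K^{-2s}\le\nu^{-2s}+(\hat\sigma^2/\nu)^\alpha,\qquad K\sigma^2/\nu\le(\sigma^2/\nu)^\alpha(\sigma^2/\hat\sigma^2)^{1-\alpha}.$$

If $\sigma^2=0$, the term $K\sigma^2/\nu$ vanishes. Also $\nu\ge\nu_r:=cN/r^2$. Proposition 1, inequality (10) and Jensen's inequality give

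$$a_r\le C\Big[\nu_r^{-2s}+\big\{(\bar\lambda_k+a_{r+1}+N^{-2s})/\nu_r\big\}^\alpha\Big].$$

By Young's inequality, $(x/\nu_r)^\alpha\le\theta x+C_\theta\nu_r^{-2s}$ for every $\theta>0$. Apply this with $x=a_{r+1}+N^{-2s}$ and a small $\theta$. Inequality (6) then gives inequality (9).

**Case II.** Here $J\le(1-\zeta/2)h$ and $n_r\le h$. Let $\mathcal E$ be the event that, for every $u\in\mathcal U$ and $g\in\mathcal N_u$,

$$\Sigma=\Sigma'+FF^{\mathrm T}\quad\text{with}\quad\operatorname{rank}F\le p(u),\qquad0\preceq\Sigma'\preceq CS(g).\tag{11}$$

We have $h\{p(u)+1\}\ge C_0K(u)+h/2$. Lemma 2, applied conditionally on the covariates, and a union bound give $\Pr(\mathcal E^c)\le|\mathcal U|e^{-h/2}\le N^{-2s}$.

*The algorithm is well defined.* Suppose that step 1 succeeds. Inequality (4) gives

$$p\le\frac{2C_0\,n_r\operatorname{tr}B_0}{\Gamma h}\le\frac{2C_0}{\Gamma}\min(n_r,\operatorname{tr}B_0).$$

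Take $\Gamma\ge\max(2,24C_0)$. Then $R^\circ$ has at most $3p\le n_r$ rows. Each $\Pi_l$ loses at most $3p$ dimensions, so

$$\operatorname{tr}B\ge\operatorname{tr}B_0-6p\ge\tfrac12\operatorname{tr}B_0,\qquad \nu\ge\Gamma K/2\ge K .$$

*The correction removes the hidden directions.* Condition on the pilot and on a reference sample in $\mathcal E$. Use decomposition (11) for the selected $g$, and let $F$ have $p$ columns.

If $p\ge1$, write $R^\circ=ZF^{\mathrm T}+R'$. Here $Z$ is a $(2p+1)\times p$ standard Gaussian matrix independent of $R'$. The matrix $R'$ is the sum of a matrix with $N(0,\Sigma')$ rows and the pilot term in equation (2). The inverse Wishart mean and rotational invariance give $E(Z^{+\mathrm T}Z^+)=I/(2p+1)$. By lemma 3 and inequality (8),

$$E\operatorname{tr}(\Pi_l'\Sigma)\le2\operatorname{tr}(\Pi_l\Sigma')+A\delta^2\operatorname{tr}\Pi_l .$$

This is also true for $p=0$, because then $\Sigma=\Sigma'$.

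The projections $\Pi'_l$ are mutually orthogonal. Moreover, $\sum4^{-l}\Pi_l\preceq4B_0^2$ and $\operatorname{tr}\{B_0^2S(g)\}\le u\operatorname{tr}B_0$. Consequently

$$E\operatorname{tr}(B\Sigma B)=\sum_l4^{-l}E\operatorname{tr}(\Pi'_l\Sigma)\le C(u+\delta^2)\operatorname{tr}B_0,$$

where $C$ does not depend on $\Gamma$. By proposition 1, the conditional risk of $\hat m_r$ is at most

$$C_1\{u+4C(u+\delta^2)/\Gamma\}.$$

Fix $\Gamma$ so large that the coefficient of $\delta^2$ is at most $\frac12$. If step 1 fails, the loss is at most $1=u_r$. Thus

$$a_r\le C\,Eu_r+a_{r+1}/2 .\tag{12}$$

*The search reaches a small $u$.* Put $t=t_\infty\le t_k$. Fix $u\in\mathcal U$ with $u\ge t$, and choose $g\in\mathcal N_u$ with $\sup|g-m|\le\sqrt u$. Put

$$P=(\Sigma+uI)^{-1},\qquad T=\|R(g)P\|_F^2/(h\operatorname{tr}P).$$

We claim that every moment of $T$ is bounded by a constant. First, $\|\Xi P\|_F^2$ is a Gaussian quadratic form with mean at most $h\operatorname{tr}P$.

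Second, $\|\Delta(g)P\|_F\le\|\tilde\Delta P\|_F$, where $\tilde\Delta$ is the matrix $((m-g)(x_{ij}))$ minus its expectation. The matrix $\tilde\Delta P$ is a sum of independent centred terms, one for each block. Their Frobenius norms are bounded by constants $c_i$ with

$$\sum c_i^2\le4ub(h+1)\operatorname{tr}P^2\le Ch\operatorname{tr}P .$$

The norm of such a sum exceeds $x$ with probability at most $2\exp\{-x^2/(2\sum c_i^2)\}$ (Pinelis, 1994, theorem 3.5). This proves the claim.

By the Cauchy–Schwarz inequality,

$$\operatorname{tr}\{S(g)+uI\}^{-1}\ge\frac{(\operatorname{tr}P)^2}{\operatorname{tr}[P\{S(g)+uI\}P]}\ge\frac{\operatorname{tr}P}{T+1}.$$

Since $u\ge t$, we have $nu\operatorname{tr}P\ge K(t)$. Inequality (4) can therefore fail only if

$$T+1\ge cr^{-2}(u/t)^{1/(2s)}.$$

Markov's inequality of order $4s$ gives $\Pr(u_r>u)\le C(r^{4s}t/u)^2$. The set $\mathcal U$ contains a point of $[t,2t]$, so summing over $\mathcal U$ gives $Eu_r\le Cr^{4s}t$. With inequality (12), this proves inequality (9). ∎

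### A.4. Proof of theorem 1, part (b)

By proposition 2,

$$\mathcal R(\Sigma)\ge c\rho_\infty\ge cN^{-2s}.\tag{13}$$

This proves the result if $J\le\lceil(1+\eta)n\rceil$. Suppose from now on that $J$ is larger. Put $k=n+3$ and $\tau=\sum_{j>k}\lambda_j$. We may assume that $k\le(1+\eta/2)n$, and then $J-k\ge\eta J/4$.

Draw $O$ from the Haar measure. The $n\times J$ error matrix is then $\Xi=Z\Lambda^{1/2}O$, where $Z$ is standard Gaussian and $\Lambda=\operatorname{diag}(\lambda_j)$. We first show that, if $\tau>0$, every non-random $\Delta$ satisfies

$$\mathrm{TV}(\Xi+\Delta,\Xi)\le\tfrac12\mathcal I^{1/2}\|\Delta\|_F,\qquad\mathcal I=CJ/\tau,\tag{14}$$

where TV is the total variation distance between the laws. This distance is lower semicontinuous under weak convergence, so we may assume that $\Lambda\succ0$.

*The score of the mixture.* The matrix $\Xi$ has a smooth positive density $f$, which is invariant under orthogonal transformations on both sides. Its score is

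$$U=\nabla\log f(\Xi)=-E(\Xi\,O^{\mathrm T}\Lambda^{-1}O\mid\Xi).$$

Consider the orthogonal map that fixes the row space of $\Xi$ and changes sign on its complement. Invariance under this map shows that the rows of $U$ lie in that row space. With $G=\Xi\Xi^{\mathrm T}=Z\Lambda Z^{\mathrm T}$, it follows that

$$U=U\,\Xi^{\mathrm T}G^{-1}\Xi=-E(ZZ^{\mathrm T}\mid\Xi)\,G^{-1}\Xi .$$

The factor $\Lambda^{-1}$ has cancelled. Since $E\|ZZ^{\mathrm T}\|^4\le CJ^4$ and the rows of $Z$ are exchangeable,

$$E\|U\|_F^2\le E\big(\|ZZ^{\mathrm T}\|^2\operatorname{tr}G^{-1}\big)\le CJ^2n\,\big[E\{(G^{-1})_{11}^2\}\big]^{1/2}.$$

*A bound for the inverse.* Let $z_1,\dots,z_n$ be the rows of $Z$, written as columns. Let $P$ project onto the span of $\Lambda^{1/2}z_2,\dots,\Lambda^{1/2}z_n$. Then

$$1/(G^{-1})_{11}=z_1^{\mathrm T}\Lambda^{1/2}(I-P)\Lambda^{1/2}z_1 .$$

By interlacing, the $j$th eigenvalue of this quadratic form is at least $\lambda_{j+n-1}$, where $\lambda_j=0$ for $j>J$. Group the eigenvalues in fives. The form is then stochastically larger than $\sum_{l\ge1}\lambda_{n-1+5l}\,\chi^2_{5,l}$, with independent $\chi^2_5$-variables, and these weights sum to at least $\tau/5$. Because $E(\chi_5^2)^{-2}=1/3$, Jensen's inequality gives $E\{(G^{-1})_{11}^2\}\le C/\tau^2$. Hence $E\|U\|_F^2\le CJ^2n/\tau$.

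By invariance under signed permutations of rows and columns, the entries of $U$ are uncorrelated and have equal variances. Each variance is therefore at most $CJ/\tau$. Integrating $E|\operatorname{tr}(U^{\mathrm T}\Delta)|\le\mathcal I^{1/2}\|\Delta\|_F$ along the segment from 0 to $\Delta$ proves inequality (14).

*The testing bound.* Take $\mu=0$ and $m=\sum\theta_j\psi_j$ as in (F3), with $\theta_j=\pm a$, where

$$a^2=c\min\{K^{-2s-1},(\mathcal IN)^{-1}\},\qquad K\asymp\max\{1,(\mathcal IN)^{1-\alpha}\}.$$

Changing one sign shifts the responses by a matrix $\Delta$ with $E\|\Delta\|_F^2\le4a^2AN$. By inequality (14), for small $c$ the joint laws of covariates and responses under neighbouring sign vectors are within total variation distance $\frac12$. Assouad's lemma (Tsybakov, 2009, theorem 2.12) then bounds the worst risk under the Haar mixture from below by $cKa^2$. The supremum over $O$ is at least the Haar average, so

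$$\mathcal R(\Sigma)\ge c\min\big[1,\{\tau/(JN)\}^\alpha\big]\ge c\min\{1,(\bar\lambda_k/N)^\alpha\}.\tag{15}$$

This is trivially true if $\tau=0$.

Finally, at least $\eta J/4$ eigenvalues of $\Sigma^{[k]}$ equal $\bar\lambda_k$. Equation (5) gives $t_k\le C\{(\bar\lambda_k+t_k)/N\}^\alpha$, and hence

$$t_k\le C\{(\bar\lambda_k/N)^\alpha+N^{-2s}\}.$$

Inequalities (13) and (15) now yield $\mathcal R(\Sigma)\ge c\rho_{n+3}\ge c\rho_{\lceil(1+\eta)n\rceil}$. ∎

### A.5. Proof of corollary 1

(a) Here $\Sigma^{[k]}=\Sigma$ for $k=\lfloor(1-\eta)n\rfloor$, so theorem 1, part (a), gives the result.

(b) Put $k=\lceil(1+\eta/3)n\rceil$, and let $\Sigma$ be $NJ$ times a projection of rank $k+1$. At least $cJ$ eigenvalues vanish, so $t_\infty\le CN^{-2s}$. Also $\bar\lambda_k\ge N$, so $\rho_k=1$ by inequality (6). Apply theorem 1, part (b), with $\eta/3$ in place of $\eta$.

(c) Write $k_-$ and $k_+$ for the two indices. Each eigenvalue of $\Sigma^{[k_-]}$ is at most $D$ times the corresponding eigenvalue of $\Sigma^{[k_+]}$. Therefore

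$$n\operatorname{tr}\{Dt(\Sigma^{[k_-]}+DtI)^{-1}\}\ge n\operatorname{tr}\{t(\Sigma^{[k_+]}+tI)^{-1}\}.$$

At $t=t_{k_+}$ the right-hand side equals $K(t)$, which is at least $K(Dt)$. Hence $t_{k_-}\le Dt_{k_+}$, and the two bounds of theorem 1 are both of order $\rho_n$. ∎
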